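\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\hF}{\widehat F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Acc}{Acc}

\title{Retrieval Capacity of Bilinear Contrastive Learning\\ via Exact Scaling Laws for the InfoNCE Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive models are trained to find a match inside a batch, and are then used to search much larger galleries. We determine how large the gallery can be. We work in the sketched bilinear Gaussian model of Chen, Zhou and Zhou, with the actual InfoNCE loss, in-batch negatives and multi-pass mini-batch SGD. We treat the regime, excluded from their analysis, in which the views share unbounded information, since otherwise no method can search a growing gallery. We prove that retrieval accuracy has a sharp threshold in the gallery size, and that a deterministic flow gives the exact exponent of this threshold for every batch size and every polynomial training horizon. Under a compute budget $\cC$, the largest attainable gallery has size $\cC^{\chi+o(1)}$, where $\chi=2^{1-\alpha}/(2-2^\alpha)\in(2,1+\sqrt2)$ and $\alpha$ is a spectral exponent. The optimum needs only a polylogarithmic model and fewer than $\sqrt{\cC}$ pairs, and every polynomially large batch misses it. In contrast, gradient descent on the quadratic large-negative-sample limit of InfoNCE can search galleries of size $\exp(\cC^{\Omega(1)})$. The loss and its standard surrogate are therefore exponentially far apart.
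\end{abstract}

\section{Introduction}

CLIP-style models learn by picking the partner of each input out of a batch of candidates \cite{oord,radford}. At test time the same score must pick the partner out of a gallery that may be far larger than the batch, or than the training set. Their retrieval performance improves predictably with scale \cite{cherti}. A basic allocation question is therefore the following. Given model dimension $M$, $N$ training pairs, batch size $B$ and $L$ steps, how large a gallery can the trained model search?

Chen, Zhou and Zhou \cite{czz} recently brought the theory of sketched linear regression \cite{lin24,lin25} to contrastive learning. They consider Gaussian views whose canonical correlations decay as $i^{-\delta}$, and they replace InfoNCE by its limit with infinitely many negatives \cite{wang}, which is quadratic in this model. For $\delta>1/2$ they obtain power laws for the excess risk of full-batch gradient descent (GD). They list sampled negatives and mini-batch SGD among the features left out.

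The condition $\delta>1/2$ says exactly that the views have finite mutual information. By Fano's inequality, no scoring rule can then search a growing gallery, whatever the budget. Large-scale retrieval belongs to the other side of the threshold. There the quadratic risk is unbounded below as $M$ grows, while the InfoNCE loss tends to zero and its gradient comes from rare hard pairs. A bias--variance expansion around a minimizer does not describe this situation.

It is known that the InfoNCE bound cannot \emph{certify} more than $\log B$ nats \cite{oord}, and that no distribution-free bound from $N$ samples can certify more than $O(\log N)$ \cite{mcallester}. These results do not limit what a trained score \emph{knows}: we will see that $N$ pairs suffice to learn $N^{\Omega(1)}$ nats. Saturation of InfoNCE and suppression of weak features have also been observed and studied \cite{ozair,tchen,flatnce,dcl,xue}. We know of no earlier result that turns these effects into a scaling law for retrieval.

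This paper makes three contributions.
\begin{itemize}
\item \textbf{An exact scaling law for InfoNCE.} The last SGD iterate follows a deterministic flow, which determines the logarithm of the largest searchable gallery up to a factor $1+o(1)$. This holds for all $2\le B\le N$, with data reuse and with arbitrary overparameterization. Up to a factor that tends to one as $\delta\uparrow1/2$, the answer is obtained by inverting Gallager's random-coding exponent.
\item \textbf{The compute-optimal frontier.} We find its exponent in closed form, together with the batch sizes, model sizes and sample sizes that attain it.
\item \textbf{An exponential separation between losses.} With the same data, model, stepsize and number of steps, InfoNCE learns $\Theta(\log N)$ nats and its quadratic limit learns $\Theta(N^{1/2-\delta})$.
\end{itemize}

\paragraph{Notation.}
Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the assumptions. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_\op$ is the operator norm. We write $t_\pm=\max\{\pm t,0\}$ and $\spl(t)=\log(1+e^t)$.

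\section{Preliminary}

\subsection{Problem Setup}

\paragraph{Paired Gaussian views.}
In the model of \cite{czz}, two views are noisy copies of a Gaussian latent variable, and a sketch retains their leading $M$ spectral directions. In the eigenbasis, a sketched pair $(x,y)\in\mathbb R^M\times\mathbb R^M$ can be written as
\[
x=\Sigma^{1/2}\xi,\qquad y=\Sigma^{1/2}\eta,\qquad \eta=K\xi+(I-K^2)^{1/2}\zeta .
\]
Here $\xi,\zeta$ are independent standard Gaussian vectors, $\Sigma=\diag(\mu_1,\dots,\mu_M)$ and $K=\diag(\kappa_1,\dots,\kappa_M)$. The cross-covariance is $C_M=\Sigma K$.

\paragraph{Bilinear score.}
The score is $s_A(x,y)=x^\top Ay$ with $A\in\mathbb R^{M\times M}$. Put
\[
Z_A:=\Sigma^{1/2}A\Sigma^{1/2},\qquad m(A):=\langle Z_A,K\rangle,\qquad \sigma(A):=\|Z_A\|,\qquad \cI(A):=\frac{m(A)_+^2}{2\sigma(A)^2}.
\]
Thus $m$ is the mean score of a matched pair and $\sigma^2$ is the variance of the score of a mismatched pair. The quadratic risk of \cite{czz} is $R_M(A)=-m(A)+\sigma(A)^2/2$, and $-\cI(A)$ is its value at the best temperature.

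\paragraph{Mini-batch SGD on InfoNCE.}
Let $(x_i,y_i)_{i\le N}$ be independent pairs and write $s_{ij}=s_A(x_i,y_j)$. The symmetric InfoNCE (CLIP) loss of a batch $\mathcal B\subseteq\{1,\dots,N\}$ of size $B$ is
\[
f_{\mathcal B}(A):=\frac1{2B}\sum_{i\in\mathcal B}\Big(\log\sum_{j\in\mathcal B}e^{s_{ij}-s_{ii}}+\log\sum_{j\in\mathcal B}e^{s_{ji}-s_{ii}}\Big).
\]
Starting from $A_0=0$, we run
\[
A_{t+1}=A_t-\gamma\nabla f_{\mathcal B_t}(A_t)
\]
with independent uniformly random batches, and we output $A_L$. The choice $B=N$ is full-batch GD. The optimization horizon is $R:=\gamma L$, and the training loss is $\hF:=\E_{\mathcal B}f_{\mathcal B}$.

\paragraph{Retrieval capacity.}
Draw a fresh pair $(x,y)$ and independent distractors $y'_1,\dots,y'_{G-1}$ with the law of $y$. Define
\[
\Acc_G(A):=\Prob\big(s_A(x,y)>s_A(x,y'_j)\text{ for all }j\big),\qquad
G_\star(A):=\max\{G:\Acc_G(A)\ge\tfrac12\}.
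\]
Fano's inequality gives $\log G_\star(A)\le2\,\mathrm{MI}(x;y)+2\log2$ for every $A$, where $\mathrm{MI}(x;y)=-\frac12\sum_{i\le M}\log(1-\kappa_i^2)$.

\subsection{Assumptions}

\begin{assumption}[Power-law spectra with unbounded information]\label{a:spec}
The sequences $\mu_i>0$ and $\kappa_i\in(0,1)$ are fixed. They satisfy $\mu_i\sim c_\mu i^{-b}$ and $\kappa_i\sim c_\kappa i^{-\delta}$ as $i\to\infty$, with $c_\mu,c_\kappa>0$, $b>1$ and $0<\delta<\frac12$.
\end{assumption}

The first $k$ directions then carry $\Theta(k^{1-2\delta})$ nats. The spectra enter the exponents of the capacity only through
\[
\alpha:=\frac{1-2\delta}{2b}\in\Big(0,\frac12\Big).
\]

\begin{assumption}[Stepsize, horizon and model size]\label{a:train}
The parameters $B,\gamma,L,M$ depend on $N$ and satisfy
\[
2\le B\le N,\qquad \gamma\log^2N\to0,\qquad \log R\gtrsim\log N,\qquad \log L\lesssim\log N,\qquad \frac{M^{1-2\delta}}{\log N}\to\infty .
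\]
\end{assumption}

The stepsize condition keeps SGD stable. The next two conditions allow any polynomial relation between training time and sample size, from a fraction of one pass to polynomially many passes. The last condition holds already for polylogarithmic $M$, and there is no upper bound on $M$. If instead $M^{1-2\delta}=o(\log N)$, Fano's inequality gives $G_\star=N^{o(1)}$.

\section{Main Results}

\subsection{Scaling Laws Backbone}

We first reduce retrieval to the scalar $\cI$.

\begin{proposition}[Retrieval threshold]\label{p:ret}
Consider a sequence of matrices $A$ with $\|Z_A\|_\op=o(\sigma(A))$ and $\cI(A)\to\infty$, and fix $\eps\in(0,1)$. Then $\Acc_G(A)\to1$ if $\log G\le(1-\eps)\cI(A)$, and $\Acc_G(A)\to0$ if $\log G\ge(1+\eps)\cI(A)$.
\end{proposition}

We next define the flow. Write $\ell:=\log N$ and $\beta:=\log B$. For $\lambda\in\mathbb R$ and $p,\sigma\ge0$, set
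\begin{gather*}
p_\lambda:=\min\{(\lambda-\beta)_+,\ \lambda_+/2,\ \ell\},\qquad
n_\lambda:=\min\{\max\{\beta,\lambda/2\},\ \ell\},\\
H_p(\sigma):=\max_{0\le u\le\sqrt{2p}}\Big(\sigma u-\frac{u^2}2\Big),\qquad
h_\lambda(\sigma):=\lambda+H_{p_\lambda}(\sigma)+H_{n_\lambda}(\sigma).
\end{gather*}
The \emph{level} of $A$ is the unique $\lambda$ for which $m(A)=h_\lambda(\sigma(A))$. Roughly, a matrix of level $\lambda$ has training loss $\spl(\beta-\lambda)$. That loss comes from unusually low matched scores, of probability at least $e^{-p_\lambda}$, and unusually high mismatched scores, of probability at least $e^{-n_\lambda}$. With $\lambda$ the level of $A$ and $\sigma=\sigma(A)$, define
\[
w(A):=\frac{h'_\lambda(\sigma)}{\sigma}=\min\Big\{1,\frac{\sqrt{2p_\lambda}}\sigma\Big\}+\min\Big\{1,\frac{\sqrt{2n_\lambda}}\sigma\Big\},\qquad w(0):=1 .
\]
The flow is
\begin{equation}\label{e:flow}
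\bar A'(\tau)=C_M-w(\bar A)\,\Sigma\bar A\Sigma,\qquad \bar A(0)=0 .
\end{equation}
The function $w$ is continuous and bounded, so a global solution exists, and we fix any one. Gradient flow on $R_M$ is the same equation with $w\equiv1$.

\begin{theorem}[Scaling law for SGD on InfoNCE]\label{t:main}
Suppose Assumptions~\ref{a:spec} and~\ref{a:train} hold. For large $N$ the flow reaches the level $\lambda_\star:=\log(BR)$. Let $\bar A_\star$ be its position at that moment, and put $\Phi:=\cI(\bar A_\star)$. Then
\[
\sigma(A_L-\bar A_\star)=\oP\big(\sigma(\bar A_\star)\big),\qquad
\boxed{\ \log G_\star(A_L)=(1+\oP(1))\,\Phi .\ }
\]
The same holds if $\frac12$ in the definition of $G_\star$ is replaced by any number in $(0,1)$. The deterministic quantity $\Phi$ has the following properties.
\begin{enumerate}
\item[(i)] $\Lambda\le\Phi\le(c_\alpha+o(1))\Lambda$, where $c_\alpha:=(1-\alpha)^{-2}(2/\alpha)^{2\alpha/(1-\alpha)}$ and
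\[
\Lambda:=\begin{cases}
\big(\sqrt{\log B}+\sqrt{\log R}\big)^2, & R\le B\quad\text{(step-limited)},\\
2\log(BR), & B\le R\le N^2/B\quad\text{(compute-limited)},\\
4\log N, & R\ge N^2/B\quad\text{(data-limited)}.
\end{cases}
\]
\item[(ii)] $\Phi\le(\chi+o(1))\log(BR)$, where $\chi:=\dfrac{2^{1-\alpha}}{2-2^\alpha}$.
\item[(iii)] Let $\omega:=2^{-\alpha}-\frac12$. If $B=N^{o(1)}$ and $N\ge R^{\omega+\eps}$ for a fixed $\eps>0$, then $\Phi=(\chi+o(1))\log(BR)$. Conversely, this equality implies $B=N^{o(1)}$ and $N\ge R^{\omega-o(1)}$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation of the scaling law.}
The batch size does not cap the capacity. With a single negative per anchor and $N\ge\sqrt R$, the model can search at least $R^{2-o(1)}$ items. Training time and data do cap it, and the caps are only polynomial. With $N$ pairs, sufficiently long polynomial training gives a capacity between $N^{4-o(1)}$ and $N^{4c_\alpha+o(1)}$. However large $M$ is, the learned score is concentrated on about $(\log N)^{1/(1-2\delta)}$ directions, and the remaining shared features are suppressed.

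The first two branches of $\Lambda$ have a coding interpretation. A very noisy channel of capacity $\Lambda$, used at rate $\beta$, has random-coding exponent $\Lambda/2-\beta$ for $\beta\le\Lambda/4$ and $(\sqrt\Lambda-\sqrt\beta)^2$ for $\Lambda/4\le\beta\le\Lambda$ \cite{gallager}. Setting this exponent equal to $\log R$ gives the two branches. In other words, SGD learns about as much information as it needs to push the in-batch loss down to $1/R$. Since $c_\alpha\to1$ as $\alpha\to0$, this description becomes exact as $\delta\uparrow1/2$.

\paragraph{Proof sketch.}
We never estimate the gradient of $\hF$. We only locate its sublevel sets, on a logarithmic scale. Gallager's bound shows that a fixed, spectrally spread matrix of level $\lambda$ has loss at most about $\spl(\beta-\lambda)$. Counting hard pairs uniformly over all matrices gives a converse.

Convexity then determines the trajectory. Until SGD enters the next sublevel set, it moves closer, in mean square, to every point slightly inside that set. In particular, it moves closer to a slightly modified copy of the next point of the flow. In turn, the flow moves along the inward normal of a convex set that nearly contains the current iterate, so it cannot move far from that iterate. Alternating these two facts over a grid of levels shows that the trajectories agree. Parts (i)--(iii) follow from an integral representation of the flow.

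\subsection{Compute Budget Allocation}

\paragraph{Compute proxy.}
We use $\cC:=LBM^2$, which is the proxy of \cite{czz} when $B=N$. The next result is unchanged if the cost $LB^2M$ of forming the in-batch scores is added.

\begin{proposition}[Compute-optimal frontier]\label{p:compute}
Under Assumptions~\ref{a:spec} and~\ref{a:train}, every allocation satisfies
\[
G_\star(A_L)\le\cC^{\chi+\oP(1)} .
\]
Equality holds if $B$, $M$ and $1/\gamma$ are all $\cC^{o(1)}$ and $N\ge\cC^{\omega+\eps}$ for a fixed $\eps>0$. Conversely, equality implies that $B$, $M$ and $1/\gamma$ are all $\cC^{o(1)}$ and that $N\ge\cC^{\omega-o(1)}$.
\end{proposition}

\paragraph{Allocation intuition.}
Almost all of the budget should go to steps. Each pair can be reused more than $\sqrt{\cC}$ times with no loss in the exponent, because it keeps meeting new negatives. Changing the loss has a much larger effect than any reallocation.

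\begin{proposition}[Exponential separation]\label{p:sep}
Suppose Assumption~\ref{a:spec} holds. Take $B=N$, $M=\lfloor\sqrt N\rfloor$, $\gamma=\ell^{-3}$ and $L=\lceil N^b\ell^4\rceil$. Let $A_L^{\mathrm{quad}}$ be the output of GD with the same data, initialization, stepsize and number of steps on the empirical quadratic loss of \cite{czz},
\[
-\frac1N\sum_is_{ii}+\frac1{2N^2}\sum_{i,j}s_{ij}^2 .
\]
Then w.h.p.
\[
\log G_\star(A_L)\asymp\log N,\qquad
\log G_\star(A_L^{\mathrm{quad}})\asymp N^{1/2-\delta}=\cC^{\frac{1-2\delta}{2b+4}-o(1)} .
\]
\end{proposition}

Thus the large-negative-sample limit fails to describe InfoNCE even when every training example serves as a negative.

\section{Inspirations and Limitations}

The model and the allocation question come from \cite{czz}. A later paper obtains scaling laws for softmax regression with a fixed number of classes and a teacher of bounded prediction norm \cite{softmax}, which is again a bounded-information setting. Liu et al.\ \cite{liu} argue that a saturated softmax can create power laws by itself. Recent generalization analyses of InfoNCE \cite{li,whiteley} address statistical error, whereas our result concerns the score that SGD selects. Capacity thresholds for linear associative memories \cite{barnfield} concern recall of stored pairs, whereas our galleries are fresh.

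Several ingredients are borrowed. The link between identification capacity and information is classical \cite{willems}. Our upper bound on the loss is Gallager's fractional-moment argument \cite{gallager}, and $p+H_p(\sigma)$ is the free energy of the random energy model \cite{derrida}. A curve driven by moving convex sets is Moreau's sweeping process \cite{moreau}. Comparator inequalities for logistic-type losses appear in \cite{ji}. The last-iterate step adapts \cite{shamir}; see also \cite{attia}. That the InfoNCE gradient vanishes on easy batches was the motivation for \cite{flatnce,dcl}.

The result has the following limitations.
\begin{itemize}
\item \textbf{Model.} We keep the Gaussian views, bilinear score and aligned sketch of \cite{czz}. Convexity is essential to the proof, so factorized or normalized encoders are not covered. Neither is the boundary case $\delta=1/2$.
\item \textbf{Optimizer.} The frontier is that of plain SGD with a small constant stepsize. Normalized updates, or stepsizes that grow with time or with $B$, may behave differently.
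\item \textbf{Asymptotics.} The large parameter is $\log N$, so finite-size corrections may be substantial. We report no experiments.
\end{itemize}

\section{Conclusion}

When two views share enough information for large-scale retrieval, SGD on InfoNCE extracts only logarithmically many nats of it. We determined the leading constant, which is the exponent of the scaling law for gallery size, and we found the compute-optimal allocation. The quadratic objective has no such ceiling. It remains open which of these conclusions hold for deep encoders and adaptive optimizers.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{Catalogue of the Supplementary Material}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Part}&\textbf{Contents}\\
\midrule
\ref{s:pre}. Preliminary & Reference paths; proofs of the statements in the main text\\
\ref{s:loss}. Empirical InfoNCE Loss & Upper and lower bounds in terms of the level\\
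\ref{s:sgd}. Trajectory of SGD & The last iterate follows every reference path\\
\ref{s:flow}. Scaling of the Flow & Regularity of the flow; parts (i)--(iii) of Theorem~\ref{t:main}\\
\ref{s:aux}. Auxiliary Lemmas & Cited inequalities, spectral sums, Gaussian estimates\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminary}\label{s:pre}

\subsection{Appendix notation and reference paths}

Assumptions~\ref{a:spec} and~\ref{a:train} are in force, so $\lambda_\star\asymp\ell$ and $\lambda_\star-\beta\gtrsim\ell$. Define
\[
D:=\ell^{(1+\alpha)/(2\alpha)},\qquad \Gamma(A):=1+\|A\|/D,\qquad g_\lambda(A):=m(A)-h_\lambda(\sigma(A)).
\]
The function $h_\lambda$ is convex, nondecreasing and $O(\sqrt\ell)$-Lipschitz in $\sigma$. It is $1$-Lipschitz as a function of $\sigma^2$, and $\lambda\le h_\lambda(\sigma)\le\lambda+\sigma^2$. Hence $g_\lambda$ is concave. The right side of \eqref{e:flow} is $\nabla g_\lambda(\bar A)$, with $\lambda$ the level of $\bar A$. We will use
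\begin{equation}\label{e:pn}
(p_\lambda,n_\lambda)=
\begin{cases}
(0,\beta),&\lambda\le\beta,\\
(\lambda-\beta,\beta),&\beta\le\lambda\le2\beta,\\
(\lambda/2,\lambda/2),&2\beta\le\lambda\le2\ell,\\
(\ell,\ell),&\lambda\ge2\ell,
\end{cases}
\end{equation}
and the bounds $\max\{t,\frac12\min\{1,e^t\}\}\le\spl(t)\le\min\{e^t,t_++1\}$.

A \emph{reference path} is a deterministic curve $\bar A(\tau)$, one for each $N$, such that $Z_{\bar A(\tau)}=\diag(z_i(\tau))$ and the following conditions hold for a constant $c\in(0,1]$.
\begin{enumerate}
\item[(R1)] $0\le z_i(\tau)\lesssim\kappa_i\min\{1,\mu_i^2\tau\}$.
\item[(R2)] For each small fixed $\eps_0>0$ and all large $N$, there is a time interval on which the curve solves the differential equation in \eqref{e:flow} while its level increases strictly from $\eps_0\ell$ to $\lambda_\star+c\ell$. On this interval it has level $\lambda$ at a time $\tau_\lambda\lesssim\lambda^{1/\alpha}$.
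\end{enumerate}
The hidden constants must not depend on $\eps_0$. Write $\bar A_\lambda:=\bar A(\tau_\lambda)$. For the levels in (R2),
\begin{equation}\label{e:size}
m(\bar A_\lambda)\asymp\sigma(\bar A_\lambda)^2\asymp\lambda,\qquad \|\bar A_\lambda\|^2\lesssim\lambda^{1+1/\alpha},\qquad\|Z_{\bar A_\lambda}\|_\op\lesssim1 .
\end{equation}
The upper bounds follow from (R1), $\|\bar A\|^2=\sum_iz_i^2/\mu_i^2$ and $\sum_i\kappa_i^2\min\{1,\mu_i^2\tau\}\lesssim\tau^\alpha$. The lower bounds follow from $\lambda\le m\lesssim\sigma^{1-\alpha}\|\bar A_\lambda\|^\alpha$, where the second inequality is Lemma~\ref{l:interp}.

\subsection{Proof of Proposition~\ref{p:ret}}

Write $Z,m,\sigma$ for $Z_A,m(A),\sigma(A)$. The matched score has mean $m$ and variance at most $2\sigma^2$. Since $m/\sigma\to\infty$, it equals $(1+\oP(1))m$. The distractor scores are $\|Z^\top\xi\|$ times independent standard Gaussians. The variable $\|Z^\top\xi\|^2$ has mean $\sigma^2$ and variance at most $2\|Z\|_\op^2\sigma^2=o(\sigma^4)$. So for $G\to\infty$ the largest distractor score is $(1+\oP(1))\sigma\sqrt{2\log G}$. Compare this with $m=\sigma\sqrt{2\cI(A)}$, and use that $\Acc_G$ is nonincreasing in $G$. \qed

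\subsection{Proof of Theorem~\ref{t:main}}

By Lemma~\ref{l:flow}, the flow is a reference path. Theorem~\ref{t:track} gives $\sigma(A_L-\bar A_\star)=\oP(\sqrt\ell)$ and $m(A_L)=m(\bar A_\star)+\oP(\ell)$. By \eqref{e:size}, it follows that $\Phi\asymp\ell$, that $\cI(A_L)=(1+\oP(1))\Phi$, and that $\|Z_{A_L}\|_\op=\oP(\sigma(A_L))$. Apply Proposition~\ref{p:ret} conditionally on $A_L$. Parts (i)--(iii) are proved in Appendix~\ref{s:specific}. \qed

\subsection{Proof of Proposition~\ref{p:compute}}

We have $\cC\ge BR\cdot M^2/\gamma\ge BR$, so the upper bound follows from Theorem~\ref{t:main}(ii). Equality holds exactly when $\log\cC=(1+o(1))\log(BR)$ and $\Phi=(\chi+o(1))\log(BR)$. The first condition forces $M$ and $1/\gamma$ to be $\cC^{o(1)}$, and it holds when $B$, $M$ and $1/\gamma$ are all $\cC^{o(1)}$. Theorem~\ref{t:main}(iii) handles the second condition. \qed

\subsection{Proof of Proposition~\ref{p:sep}}

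The first claim is Theorem~\ref{t:main}(i). For the second, let $\widehat\Sigma_x,\widehat\Sigma_y,\widehat C$ be the empirical second moments. The quadratic loss has Hessian $A\mapsto\widehat\Sigma_xA\widehat\Sigma_y$ and minimizer $\widehat A=\widehat\Sigma_x^{-1}\widehat C\widehat\Sigma_y^{-1}$. By (T2) of Appendix~\ref{s:aux}, w.h.p.\ the three whitened moments are within $O(\sqrt{M/N})$ of $I$, $I$ and $K$ in operator norm. Therefore $\|Z_{\widehat A}-K\|\lesssim M/\sqrt N\le1$. Moreover, the Hessian norm is equivalent to $\sigma(\cdot)$, and the Hessian eigenvalues lie between $\Omega(M^{-2b})$ and $O(1)$.

GD contracts the error in the Hessian norm by a factor $\exp(-\Omega(RM^{-2b}))=o(1)$. Hence $\|Z_{A_L^{\mathrm{quad}}}-K\|=\oP(\|K\|)$. Proposition~\ref{p:ret} gives $\log G_\star(A_L^{\mathrm{quad}})=(\frac12+\oP(1))\|K\|^2$, and $\|K\|^2\asymp M^{1-2\delta}$. Finally, $\cC=N^{b+2+o(1)}$. \qed

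\section{Empirical InfoNCE Loss}\label{s:loss}

The loss $\hF$ is the average of
\[
\hF^{\to}(A):=\frac1N\sum_{i=1}^N\E_J\log\Big(1+\sum_{j\in J}e^{s_{ij}-s_{ii}}\Big)
\]
and the same expression with the views exchanged. Here $J$ is a uniformly random set of $B-1$ indices different from the anchor $i$. Exchanging the views preserves the law of the data and replaces $A$ by $A^\top$. So it suffices to prove both lemmas of this section for $\hF^\to$.

\subsection{A general upper bound}

\begin{lemma}\label{l:upper}
Let $\lambda\asymp\ell$, and let $U$ be a deterministic diagonal matrix with
\[
\|Z_U\|_\op=o(1),\qquad\sigma(U)\lesssim\sqrt\ell,\qquad m(U)\ge h_\lambda(\sigma(U))-o(\ell).
\]
Then for each fixed $\eps>0$, w.h.p.\ $\hF(U)\le\spl(\beta-\lambda+\eps\ell)$.
\end{lemma}

\begin{proof}
We may assume $\eps\ell\le\lambda$. Write $Z=Z_U$, $p=p_\lambda$ and $n=n_\lambda$. The matrices $Z^2$ and $ZK$ have operator norm $o(1)$ and Frobenius norm $o(\sqrt\ell)$. For $ZK$, this follows by splitting the diagonal at index $\ell$ and using $\kappa_i\to0$. By (T1), there is $1\le e_N=o(\ell)$ such that w.h.p.\ every anchor is \emph{regular}, meaning that
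\[
\xi_i^\top ZK\xi_i\ge m:=m(U)-e_N,\qquad \|Z\xi_i\|^2\le\sigma^2:=\sigma(U)^2+e_N .
\]
These modified values still satisfy $m\ge h_\lambda(\sigma)-o(\ell)$.

Conditionally on a regular $\xi_i$, we have $s_{ij}-s_{ii}\le X+Y_j-m$, where $X$ and the $Y_j$ are independent centered Gaussians of variance at most $\sigma^2$. Put $\Psi:=\log\sum_{j\in J}e^{X+Y_j-m}$ and let $0<\rho\le\vartheta\le1$. The inequality $(\sum_je^{Y_j})^\rho\le(\sum_je^{\vartheta Y_j})^{\rho/\vartheta}$ and Jensen's inequality give
\[
\log\E[e^{\rho\Psi}\mid\xi_i]\le\rho E,\qquad E:=-m+\frac\beta\vartheta+\frac{(\rho+\vartheta)\sigma^2}2 .
\]
Also $\spl(\Psi)\le\rho^{-1}\log(1+e^{\rho\Psi})$. Apply Jensen's inequality to the average over $(i,J)$, and Markov's inequality to the average of $e^{\rho\Psi}\mathbf 1\{\xi_i\text{ regular}\}$. Then w.h.p.
\begin{equation}\label{e:gal}
\hF^\to(U)\le\rho^{-1}\spl(\rho E+\log\ell).
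\end{equation}
Choose $\vartheta:=\min\{1,\sqrt{2n}/\sigma\}$. Then $\vartheta\gtrsim1$ and $n/\vartheta+\vartheta\sigma^2/2=n+H_n(\sigma)$.

\emph{Case 1: $\lambda\le\beta+\eps\ell/2$.} Here $\lambda\le2\beta$, so $n=\beta$. With $\rho=\ell^{-1/2}$ we get $E\le\beta-\lambda+o(\ell)$. Thus \eqref{e:gal} is at most
\[
(\beta-\lambda)_++o(\ell)\le\beta-\lambda+\eps\ell\le\spl(\beta-\lambda+\eps\ell).
\]

In the remaining cases $\lambda>\beta+\eps\ell/2$. Since $\spl(t)\ge\frac12\min\{1,e^t\}$, it is enough to show $\hF^\to(U)\le e^{\beta-\lambda+o(\ell)}$.

\emph{Case 2: $\lambda\le2\ell$.} Take $\rho:=\min\{1,\sqrt{2p}/\sigma\}$. Then $\rho\le\vartheta$, and $\rho$ is bounded away from zero. Since $p+n=\lambda$, we have $h_\lambda(\sigma)=p/\rho+n/\vartheta+(\rho+\vartheta)\sigma^2/2$. Hence
\[
\rho E\le-p-(n-\beta)\rho/\vartheta+o(\ell).
\]
By \eqref{e:pn}, either $n=\beta$ or $\rho=\vartheta$. So the right side is $\beta-\lambda+o(\ell)$, and \eqref{e:gal} gives the claim.

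\emph{Case 3: $\lambda>2\ell$.} Here $p=n=\ell$. The variable $W:=X+Y_j$ exceeds $W_0:=2\sigma\sqrt{2\ell}$ with probability $o(N^{-2})$, so w.h.p.\ this happens for no pair $(i,j)$. Moreover,
\[
\E\big[e^W\mathbf 1\{W\le W_0\}\mid\xi_i\big]\le e^{(1-\vartheta)W_0+\vartheta^2\sigma^2}=e^{2H_\ell(\sigma)} .
\]
By $\log(1+t)\le t$ and Markov's inequality, w.h.p.\ $\hF^\to(U)\le\ell Be^{2H_\ell(\sigma)-m}\le e^{\beta-\lambda+o(\ell)}$.
\end{proof}

\subsection{A general lower bound}

The converse must hold for all matrices, including those with a few large singular values. For this purpose we use the norm
\[
\sigma_\flat(A):=\max\{\langle Z_A,Y\rangle:\ \|Y\|\le1,\ \|Y\|_\op\le\ell^{-1/4}\}\le\sigma(A).
\]

\begin{lemma}\label{l:lower}
For each $\eps_0\in(0,1)$ there is a constant $C$ such that, for each sufficiently small fixed $\eps>0$, the following holds w.h.p. For all $\lambda\in[\eps_0\ell,\lambda_\star+\ell]$ and all $A$ with $\hF(A)\le\spl(\beta-\lambda+\eps\ell)$,
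\[
\sigma(A)\le C\sqrt\ell\,\Gamma(A),\qquad m(A)\ge h_\lambda(\sigma_\flat(A))-C\sqrt\eps\,\ell\,\Gamma(A).
\]
If $\lambda\ge\beta+3\eps\ell$, the second inequality holds with $\sigma$ in place of $\sigma_\flat$.
\end{lemma}

\begin{proof}
Assume $\eps\le\eps_0/8$. Write $\Gamma=\Gamma(A)$, $p=p_\lambda$ and $n=n_\lambda$. All $o(\cdot)$ terms are uniform in $A$ and $\lambda$.

\emph{Truncation.} Let $M_0:=\min\{M,\lceil\ell^{c_1}\rceil\}$. Let $A^\circ$ be $A$ with all entries outside the leading $M_0\times M_0$ block set to zero. By (T1), w.h.p.\ every sample vector has squared norm $O(\ell)$, and its coordinates beyond $M_0$ have squared norm $O(\ell^{1-c_1(b-1)})$. Choose the constant $c_1$ large. Then replacing $A$ by $A^\circ$ changes each $s_{ij}$, and each of $m,\sigma,\sigma_\flat$, by at most $\|A\|/D\le\Gamma$.

From now on $Z,m,\sigma,\sigma_\flat$ and $s_{ij}$ refer to $A^\circ$. We subtract $2\Gamma$ from every score gap when bounding the loss of $A$. Because $h_\lambda$ is $O(\sqrt\ell)$-Lipschitz, it suffices to prove the conclusions for these truncated quantities. Put
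\[
\mathrm{Err}:=\sqrt\eps\,(\ell\Gamma+\sqrt\ell\,\sigma).
\]

\emph{Uniform counting.} Consider the subsets of $\mathbb R^{2M_0}$ defined by two polynomial inequalities of degree at most two. This class has VC dimension $O(M_0^2)=N^{o(1)}$. By (T3), w.h.p.\ every set in the class with probability $\pi\ge N^{-1+\eps}$ contains at least $(1-o(1))\pi N$ of the truncated sample points $(\xi_i,\eta_i)$. We work on this event.

Let $v\ge0$ satisfy $v^2/2\le(1-2\eps)\ell$. Call $j\ne i$ \emph{hard} for the anchor $i$ if $s_{ij}\ge v\|Z^\top\xi_i\|$. Half-spaces belong to the class, so for every anchor a fraction at least $e^{-v^2/2-o(\ell)}$ of the indices are hard. The number $\Xi$ of hard indices in $J$ is hypergeometric. Its variance is at most its mean $\bar\Xi$, and
\[
\bar\Xi\ge e^{d-o(\ell)},\qquad d:=\beta-v^2/2 .
\]
The Paley--Zygmund inequality gives $\Xi\ge\max\{1,\bar\Xi/2\}$ with probability at least $\min\{1,\bar\Xi\}/8$. If $\bar\Xi\to\infty$, this probability is $1-o(1)$ by Chebyshev's inequality.

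\emph{Case 1: $\lambda\ge\beta+3\eps\ell$.} Here $n\ge p\ge3\eps\ell$. Choose
\[
u:=\min\{\sigma,\sqrt{2p-4\eps\ell}\},\qquad v:=\min\{\sigma,\sqrt{2n-4\eps\ell}\}.
\]
Write $\xi^\top Z\eta=\xi^\top ZK\xi+\xi^\top Z'\zeta$, where $Z':=Z(I-K^2)^{1/2}$. Note that $\|Z^\top\xi\|\ge\|Z'^\top\xi\|$. By Lemma~\ref{l:gauss}(a,c) and the Gaussian tail of $\zeta$, the event
\[
\|Z^\top\xi\|\ge(1-\eps)\sigma,\qquad \xi^\top Z\eta\le m+\ell^{1/4}\sigma-(1-\eps)\sigma u
\]
has probability at least $e^{-u^2/2-o(\ell)}\ge N^{-1+\eps}$. It therefore holds for a fraction at least $e^{-u^2/2-o(\ell)}$ of the anchors. For such an anchor, each hard index has score gap at least $\Delta:=\sigma(u+v)-m-O(\mathrm{Err})$. Consequently,
\[
\hF^\to(A)\ge e^{-u^2/2-d_--o(\ell)}\,\spl\big(\Delta+d_+-o(\ell)\big).
\]
We have $u^2/2\le p-2\eps\ell$, $d_-\le n-\beta$ and $p+n\le\lambda$. So the first factor is at least $e^{\beta-\lambda+2\eps\ell-o(\ell)}$, whereas the loss is at most $e^{\beta-\lambda+\eps\ell}$. The argument of $\spl$ must then be negative, and $\spl(t)\ge e^t/2$ for negative $t$. This gives $-u^2/2+d+\Delta\le\beta-\lambda+\eps\ell+o(\ell)$, that is,
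\[
m\ge\lambda+\Big(\sigma u-\frac{u^2}2\Big)+\Big(\sigma v-\frac{v^2}2\Big)-O(\mathrm{Err})\ge h_\lambda(\sigma)-O(\mathrm{Err}).
\]
The last step holds because $u$ and $v$ lie at most $2\sqrt{\eps\ell}$ below the maximizers in $H_p$ and $H_n$. Next, $H_n(\sigma)\ge\sigma\sqrt{2n}-n$ and $n\ge\eps_0\ell/2$. For $\eps$ small in terms of $\eps_0$ we obtain
\begin{equation}\label{e:apriori}
\sigma\sqrt\ell\le C'(\ell\Gamma+|m|),
\end{equation}
with $C'$ depending on $\eps_0$ but not on $\eps$.

\emph{Case 2: $\lambda<\beta+3\eps\ell$.} Here $\beta\ge\eps_0\ell/2$, $n=\beta$ and $H_p(\sigma_\flat)=O(\mathrm{Err})$. The loss is at most $\beta-\lambda+4\eps\ell\le2\ell$. If $v^2/2\le\beta-2\eps\ell$, then $\bar\Xi\to\infty$, so the loss of anchor $i$ is at least
\[
(1-o(1))\big(\beta-v^2/2+v\|Z^\top\xi_i\|-s_{ii}-2\Gamma-o(\ell)\big)_+ .
\]
By Lemma~\ref{l:gauss}(a,b), a fraction $1-o(1)$ of the anchors satisfy both $s_{ii}\le m+\ell^{1/4}\sigma$ and $\|Z^\top\xi_i\|\ge\sigma_\flat-\ell^{-1/8}\sigma$. Taking $v=\min\{\sigma_\flat,\sqrt{2\beta-4\eps\ell}\}$ gives
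\[
m\ge\lambda+H_\beta(\sigma_\flat)-O(\mathrm{Err})\ge h_\lambda(\sigma_\flat)-O(\mathrm{Err}).
\]
By Lemma~\ref{l:gauss}(a,c), a constant fraction of the anchors satisfy both $s_{ii}\le m+\ell^{1/4}\sigma$ and $\|Z^\top\xi_i\|\ge\sigma/2$. Taking $v=\sqrt\beta$ gives \eqref{e:apriori} in this case too.

\emph{Conclusion.} Lemma~\ref{l:interp} gives $|m|\lesssim\sigma^{1-\alpha}(D\Gamma)^\alpha$. Inserting this in \eqref{e:apriori} yields $\sigma=O(\sqrt\ell\,\Gamma)$. Hence $\mathrm{Err}=O(\sqrt\eps\,\ell\,\Gamma)$, with constants independent of $\eps$.
\end{proof}

\section{Trajectory of SGD}\label{s:sgd}

\begin{theorem}\label{t:track}
For every reference path, with $\bar A_\star:=\bar A_{\lambda_\star}$,
\[
\|A_L-\bar A_\star\|=\oP(D),\qquad m(A_L)=m(\bar A_\star)+\oP(\ell),\qquad\sigma(A_L-\bar A_\star)=\oP(\sqrt\ell).
\]
\end{theorem}

\begin{proof}
Fix a small $\eps_0$, and then a much smaller $\eps$. Constants denoted by $C$ may depend on $\eps_0$, but not on $\eps$. Choose levels
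\[
\eps_0\ell=\lambda_1<\dots<\lambda_q=\lambda_\star<\lambda_{q+1}=\lambda_\star+\eps\ell,
\]
with gaps at most $\eps\ell$ and $q=O(1/\eps)$. Abbreviate $\bar A_k:=\bar A_{\lambda_k}$ and $\tau_k:=\tau_{\lambda_k}$, and put $f_k:=\spl(\beta-\lambda_k+\eps\ell)$.

Let $U_k$ be $\bar A_k$ with its first $\lfloor\ell\rfloor$ diagonal entries set to zero. By (R1), this lowers $m$ by $O(\ell^{1-2\delta})=o(\ell)$ and does not increase $\sigma$. Also $\|Z_{U_k}\|_\op\lesssim\ell^{-\delta}$ and
\begin{equation}\label{e:U}
\|U_k-\bar A_k\|^2\lesssim\ell^{1-2\delta+2b}=o(D^2),\qquad\|U_k\|\lesssim D .
\end{equation}
Lemma~\ref{l:upper} shows that w.h.p.\ $\hF(U_k)\le\spl(\beta-\lambda_k+\eps\ell/2)$ for all $k$. From $\spl'=1-e^{-\spl}\ge\frac12\min\{\spl,1\}$ we get $\spl(t)-\spl(t-2)\ge\frac12\min\{\spl(t),1\}$ for all $t$. Hence
\begin{equation}\label{e:gap}
\hF(U_k)\le f_k-\tfrac12\min\{f_k,1\},\qquad\hF(U_{q+1})\le1/R .
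\end{equation}
Condition on a sample for which \eqref{e:gap} holds, Lemma~\ref{l:lower} holds with $2\eps$, and all sample vectors have squared norm $O(\ell)$. Expectations below are over the batches. We let SGD continue beyond step $L$.

\emph{Step 1: one SGD step.} The loss $f_{\mathcal B}$ is an average of convex functions $\phi(A)=\log(1+\sum_je^{\langle A,X_j\rangle})$ with $\|X_j\|\le X_{\max}\lesssim\ell$. Each satisfies $\|\nabla\phi\|\le X_{\max}(1-e^{-\phi})$. Therefore $\|\nabla f_{\mathcal B}\|^2\le X_{\max}^2\min\{f_{\mathcal B},1\}$. Put $\nu:=\gamma X_{\max}^2=o(1)$. For any $U$ determined by time $t$, expanding the square and using convexity gives
\begin{equation}\label{e:step}
\E_t\|A_{t+1}-U\|^2\le\|A_t-U\|^2-\gamma\big[2\hF(A_t)-\nu\min\{\hF(A_t),1\}-2\hF(U)\big].
\end{equation}

\emph{Step 2: SGD approaches the path.} Let $t_k$ be the first time at which $\hF(A_t)\le f_k$. These times are nondecreasing in $k$. For $t<t_k$ and $U=U_k$, the bracket in \eqref{e:step} is at least $\frac12\min\{f_k,1\}$, by \eqref{e:gap}. Thus
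\[
\|A_{t\wedge t_k}-U_k\|^2+\tfrac\gamma2\min\{f_k,1\}\,(t\wedge t_k)
\]
is a nonnegative supermartingale. With $t_0:=0$, optional stopping gives $t_k<\infty$ almost surely and
\begin{equation}\label{e:os}
\E\|A_{t_k}-U_k\|^2\le\E\|A_{t_{k-1}}-U_k\|^2\le\|U_k\|^2,\qquad
\E t_k\le\frac{2\|U_k\|^2}{\gamma\min\{f_k,1\}} .
\end{equation}
In particular $\E\Gamma(A_{t_k})^2\lesssim1$. Since $\min\{f_q,1\}\ge N^\eps/(2R)$, we also have $\E t_q\lesssim D^2N^{-\eps}L=o(L)$. So $t_q\le L$ w.h.p.

\emph{Step 3: the path does not move away.} Suppose $\hF(A)\le f_k$, and let $\lambda\in[\lambda_k,\lambda_{k+1}]$. Then $\hF(A)\le\spl(\beta-\lambda+2\eps\ell)$. Let $\bar Z,\bar\sigma,\bar w$ be the values of $Z,\sigma,w$ at $\bar A_\lambda$. By \eqref{e:size}, the matrix $\bar Z/\bar\sigma$ is admissible in the definition of $\sigma_\flat$, so $\sigma_\flat(A)\ge\langle Z_A,\bar Z\rangle/\bar\sigma$. Lemma~\ref{l:lower} and the tangent bound for $h_\lambda$ at $\bar\sigma$ give
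\[
m(A)\ge m(\bar A_\lambda)+\bar w\langle Z_A-\bar Z,\bar Z\rangle-C\sqrt\eps\,\ell\,\Gamma(A).
\]
By \eqref{e:flow}, this says that $\langle A-\bar A_\lambda,\bar A'(\tau_\lambda)\rangle\ge-C\sqrt\eps\,\ell\,\Gamma(A)$. Integrating in $\tau$,
\begin{equation}\label{e:drift}
\|A-\bar A_{k+1}\|^2\le\|A-\bar A_k\|^2+C\sqrt\eps\,\ell\,\Gamma(A)\,(\tau_{k+1}-\tau_k).
\end{equation}

\emph{Step 4: alternation.} Let $d_k:=\E\|A_{t_k}-\bar A_k\|^2$. Combining \eqref{e:U}, \eqref{e:os} and \eqref{e:drift},
\[
d_{k+1}\le\E\|A_{t_k}-\bar A_{k+1}\|^2+o(D^2)\le d_k+C\sqrt\eps\,\ell\,(\tau_{k+1}-\tau_k)+o(D^2).
\]
By \eqref{e:size} and \eqref{e:os}, $d_1\le(O(\eps_0)+o(1))D^2$. Also $\ell\tau_{q+1}\lesssim D^2$, and $q$ is bounded as $N\to\infty$. Summing over $k$,
\[
\E\|A_{t_q}-U_{q+1}\|^2\le\big(O(\eps_0)+C\sqrt\eps+o(1)\big)D^2 .
\]
By \eqref{e:gap} and \eqref{e:step}, each further step increases the expected squared distance to $U_{q+1}$ by at most $2\gamma/R=2/L$. So the same bound holds for $\E[\|A_L-U_{q+1}\|^2\mathbf 1\{t_q\le L\}]$. Next, \eqref{e:drift} with $A=U_q$, together with \eqref{e:U}, gives $\|\bar A_\star-U_{q+1}\|^2\le(C\sqrt\eps+o(1))D^2$. Letting $N\to\infty$, then $\eps\to0$, and then $\eps_0\to0$ proves $\|A_L-\bar A_\star\|=\oP(D)$.

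\emph{Step 5: the loss of the last iterate.} Let $V_j:=\sum_{t=L-j}^L\E\hF(A_t)$. For $1\le j\le L$, sum \eqref{e:step} over $L-j\le t\le L$ with $U=A_{L-j}$. This gives $(2-\nu)V_j\le2(j+1)(V_j-V_{j-1})$, or equivalently $V_{j-1}\le\frac{j+\nu/2}{j+1}V_j$. Hence
\[
\E\hF(A_L)=V_0\le\frac{(eL)^{\nu/2}}{L+1}V_L .
\]
Summing \eqref{e:step} over $0\le t\le L$ with $U=U_{q+1}$ gives $V_L\lesssim D^2/\gamma$. Since $\nu\log L=o(\ell)$, we conclude that $\E\hF(A_L)\le N^{o(1)}/R$. By Markov's inequality, $\hF(A_L)\le f_q$ w.h.p.

\emph{Step 6: the score norm.} Step 5 holds for every small $\eps$. Also $\lambda_\star-\beta\gtrsim\ell$, and $\Gamma(A_L)\lesssim1$ w.h.p.\ by Step 4. Lemma~\ref{l:lower}, with a fixed $\eps_0$, therefore gives
\[
\sigma(A_L)\lesssim\sqrt\ell\ \text{ w.h.p.},\qquad m(A_L)\ge h_{\lambda_\star}(\sigma(A_L))-\oP(\ell).
\]
Let $\bar Z$ and $\bar\sigma$ now refer to $\bar A_\star$. Apply Lemma~\ref{l:interp} to $A_L-\bar A_\star$, once with $Y=K$ and once with $Y=\bar Z$. Since $\ell^{(1-\alpha)/2}D^\alpha=\ell$, we get
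\[
m(A_L)=m(\bar A_\star)+\oP(\ell),\qquad\langle Z_{A_L},\bar Z\rangle=\bar\sigma^2+\oP(\ell).
\]
It follows that $h_{\lambda_\star}(\sigma(A_L))\le h_{\lambda_\star}(\bar\sigma)+\oP(\ell)$. The slope of $h_{\lambda_\star}$ at $\bar\sigma$ is at least $\min\{\bar\sigma,\sqrt{2n_{\lambda_\star}}\}\gtrsim\sqrt\ell$. By convexity, $\sigma(A_L)\le\bar\sigma+\oP(\sqrt\ell)$. Finally,
\[
\|Z_{A_L}-\bar Z\|^2=\sigma(A_L)^2-\bar\sigma^2+\oP(\ell)\le\oP(\ell).\qedhere
\]
\end{proof}

\section{Scaling of the Flow}\label{s:flow}

\subsection{General bounds for the flow}

\begin{lemma}\label{l:flow}
For large $N$, the level of the flow \eqref{e:flow} increases strictly from $0$ to $\lambda_\star+\ell$. Up to that level $w\gtrsim1$, and the flow stopped there is a reference path.
\end{lemma}

\begin{proof}
Given $w$, equation \eqref{e:flow} is linear in each entry. So $\bar A$ is diagonal, and
\begin{equation}\label{e:z}
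z_i'=\mu_i^2(\kappa_i-wz_i),\qquad z_i(0)=0 .
\end{equation}
When the level is $\lambda'$, we have $g_{\lambda'}(\bar A)=0$ and $\bar A'=\nabla g_{\lambda'}(\bar A)$. By concavity, for every $V$,
\begin{equation}\label{e:fejer}
\frac{d}{d\tau}\|\bar A-V\|^2\le-2g_{\lambda'}(V).
\end{equation}
Fix $0\le\lambda\le\lambda_\star+\ell$. Let $k$ be minimal with $\sum_{i\le k}\kappa_i^2\ge8(1+\lambda)$. Then $k\lesssim(1+\lambda)^{1/(1-2\delta)}$, so $k\le M$ for large $N$. Define $V$ by $Z_V=\frac12\diag(\kappa_1,\dots,\kappa_k,0,\dots,0)$. Then $\|V\|^2\lesssim(1+\lambda)^{1+1/\alpha}$. For $\lambda'\le\lambda+1$,
\[
g_{\lambda'}(V)\ge m(V)-\sigma(V)^2-\lambda'\ge1+\lambda .
\]
By \eqref{e:fejer}, $\bar A'\ne0$ at these levels. Holding $\lambda'$ at the current level, $\frac d{d\tau}g_{\lambda'}(\bar A)=\|\bar A'\|^2>0$. Hence the level increases strictly. Again by \eqref{e:fejer}, level $\lambda$ is reached at a time $\tau_\lambda\le\|V\|^2/(2+2\lambda)\lesssim(1+\lambda)^{1/\alpha}$, and $\|\bar A_\lambda\|\le2\|V\|$. This proves (R2).

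Let $n=n_\lambda$ and $\sigma=\sigma(\bar A_\lambda)$. We have $1+\lambda\lesssim n$, because $n\ge\log2$ and $\lambda\lesssim\ell$. If $\sigma>\sqrt{2n}$, Lemma~\ref{l:interp} gives
\[
\sigma\sqrt{n/2}\le H_n(\sigma)\le m(\bar A_\lambda)\lesssim\sigma^{1-\alpha}n^{(1+\alpha)/2}.
\]
So in all cases $\sigma\lesssim\sqrt n$, and therefore $w\gtrsim1$. Now (R1) follows from \eqref{e:z}.
\end{proof}

\subsection{Specific scaling: parts (i)--(iii) of Theorem~\ref{t:main}}\label{s:specific}

Write $\lambda=\lambda_\star$, $p=p_\lambda$, $n=n_\lambda$, $m=m(\bar A_\star)$ and $\sigma=\sigma(\bar A_\star)$. Then $m=h_\lambda(\sigma)\ge\lambda$. By \eqref{e:pn}, $p+n\le\lambda$ and $\Lambda=(\sqrt p+\sqrt n)^2\asymp\ell$. The functions $S$ and $Q$ are defined in Lemma~\ref{l:sums}.

\paragraph{Part (i).}
Put $a:=\sqrt{2\Lambda}$. Since $H_p(\sigma)\ge\sigma\sqrt{2p}-p$, and likewise for $n$, we have $m\ge a\sigma$. Thus $\Phi\ge\Lambda$.

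For the upper bound, choose $u_0$ with $(1-\alpha)Q(u_0)=a^2$, and put $Q_0:=Q(u_0)$. By Lemma~\ref{l:sums}, such a $u_0$ exists and $u_0\asymp\ell^{1/\alpha}$. For $r>0$, define $V$ by $Z_V=r\diag\big(\kappa_iu_0\mu_i^2/(1+u_0\mu_i^2)\big)$. Then
\[
m(V)=rQ_0,\qquad
\sigma(V)^2=r^2\big(Q_0-u_0Q'(u_0)\big)\sim r^2a^2,\qquad
\|V\|^2=r^2u_0^2Q'(u_0)\sim r^2\alpha u_0Q_0 .
\]
Choose $r\sim\lambda/(\alpha Q_0)$ so that $m(V)-a\sigma(V)=\lambda$. For $\lambda'\le\lambda$ we have $h_{\lambda'}(\sigma(V))\le\lambda+a\sigma(V)$, so $g_{\lambda'}(V)\ge0$. By \eqref{e:fejer} and $\lambda\le m$,
\[
\|\bar A_\star\|^2\le4\|V\|^2\le(4+o(1))\frac{u_0m^2}{\alpha Q_0}.
\]
The Cauchy--Schwarz inequality gives $m^2\le Q(u)(\sigma^2+\|\bar A_\star\|^2/u)$ for every $u>0$. Take $u=ku_0$ with $k^{1-\alpha}=4/\alpha^2$. Then $m^2\le(1+o(1))(k^\alpha Q_0\sigma^2+\alpha m^2)$. Rearranging,
\[
\Phi\le(1+o(1))\frac{k^\alpha}{(1-\alpha)^2}\Lambda=(c_\alpha+o(1))\Lambda .
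\]

\paragraph{Part (ii).}
Use $\int_0^\tau w$ as the time variable, and let $T$ be its final value. Since $w\asymp1$, (R2) and $\lambda\le m\lesssim T^\alpha$ give $T\asymp\ell^{1/\alpha}$. Let $\psi(u)\ge0$ be the value of $1/w-1/2$ at the new time $T-u$. Solving \eqref{e:z} gives $z=z^0+z^1$, where
\[
z_i^0=\tfrac12\kappa_i(1-e^{-\mu_i^2T}),\qquad z_i^1=\kappa_i\int_0^T\psi(u)\mu_i^2e^{-\mu_i^2u}\,du .
\]
Consequently,
\begin{gather*}
m=\tfrac12S(T)+\int_0^T\psi(u)S'(u)\,du,\qquad\|z^0\|^2=\tfrac12S(T)-\tfrac14S(2T),\\
2\langle z^0,z^1\rangle=\int_0^T\psi(u)\big(S'(u)-S'(u+T)\big)\,du .
\end{gather*}
The function $S'$ is a positive combination of exponentials, hence log-convex. So for $u\le T$,
\[
\frac{S'(u+T)}{S'(u)}\le\frac{S'(2T)}{S'(T)}=2^{\alpha-1}+o(1).
\]
Also $S(2T)\sim2^\alpha S(T)$. With $\theta_\star:=1-2^{\alpha-1}\in(0,\frac12)$, these facts give
\begin{equation}\label{e:key}
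\sigma^2\ge(\theta_\star-o(1))\,m+\|z^1\|^2 .
\end{equation}
Let $\theta:=\sigma^2/m$, and note that $\chi=1/(2\theta_\star(1-\theta_\star))>2$. There are three cases.
\begin{itemize}
\item Suppose $\sigma^2\ge\lambda$. The maximizers $u,v$ in $H_p$ and $H_n$ satisfy $\varrho:=\sqrt{(u^2+v^2)/2}\le\sqrt\lambda$. Thus $m\le\lambda+2\sigma\varrho-\varrho^2\le2\sigma\sqrt\lambda$, and $\Phi\le2\lambda$.
\item Suppose $\sigma^2<\lambda$ and $\theta\ge\frac12$. Then $\Phi=\sigma^2/(2\theta^2)\le2\lambda$.
\item Otherwise $\theta<\frac12$. The bound $m\le\lambda+\sigma^2$ gives $m\le\lambda/(1-\theta)$. By \eqref{e:key},
\begin{equation}\label{e:chi}
\Phi=\frac m{2\theta}\le\frac\lambda{2\theta(1-\theta)}\le(\chi+o(1))\lambda .
\end{equation}
\end{itemize}

\paragraph{Part (iii), necessity.}
Suppose $\Phi=(\chi+o(1))\lambda$. Then the third case holds, and both inequalities in \eqref{e:chi} are asymptotically tight. Hence $\theta\to\theta_\star$ and $m=\lambda+\sigma^2-o(\ell)$. It follows that $\sigma^2\sim\lambda\theta_\star/(1-\theta_\star)=2\omega\lambda$ and that
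\[
\tfrac12(\sigma-\sqrt{2p})_+^2=\tfrac12\sigma^2-H_p(\sigma)=o(\ell).
\]
So $\ell\ge p\ge\omega\lambda-o(\ell)$, which gives $N\ge R^{\omega-o(1)}$.

Inequality \eqref{e:key} also gives $\|z^1\|^2=o(\ell)$. Suppose that $\beta\gtrsim\ell$ along a subsequence. The flow reaches level $\beta$ at a new time $T_\beta$ with $\beta\lesssim T_\beta^\alpha$, so $T_\beta\gtrsim T$. Before that time $w\le1$, so $\psi\ge\frac12$ on $[T-T_\beta,T]$. Then $z_i^1\gtrsim\kappa_i$ whenever $\mu_i^2T\in[1,2]$. Summing over these $i$ gives $\|z^1\|^2\gtrsim T^\alpha\asymp\ell$, a contradiction. Hence $B=N^{o(1)}$.

\paragraph{Part (iii), sufficiency.}
Consider the curve $\widetilde A(\tau)$ given by $z_i(\tau)=\frac12\kappa_i(1-e^{-2\mu_i^2\tau})$. It satisfies (R1), and it solves \eqref{e:z} with $w=2$. Along it,
\[
m(\widetilde A)=\tfrac12S(2\tau),\qquad\widetilde\lambda:=m(\widetilde A)-\sigma(\widetilde A)^2=\tfrac14S(4\tau),
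\]
and $\widetilde\lambda$ is strictly increasing. For $\widetilde\lambda\in[\eps_0\ell,\lambda_\star+c\ell]$, Lemma~\ref{l:sums} gives, uniformly,
\[
\tau\asymp\widetilde\lambda^{1/\alpha},\qquad m(\widetilde A)\sim2^{1-\alpha}\widetilde\lambda,\qquad\sigma(\widetilde A)^2\sim2\omega\widetilde\lambda .
\]
Since $\beta=o(\ell)$, we have $p_{\widetilde\lambda}=n_{\widetilde\lambda}=\min\{\widetilde\lambda/2,\ell\}$. For a small constant $c$ this exceeds $\sigma(\widetilde A)^2/2$, because $\omega<\frac12$ and $N\ge R^{\omega+\eps}$. Thus $h_{\widetilde\lambda}(\sigma(\widetilde A))=\widetilde\lambda+\sigma(\widetilde A)^2$. So $\widetilde A$ has level $\widetilde\lambda$ and $w(\widetilde A)=2$, which makes it a reference path.

Theorem~\ref{t:track} applies both to this path and to the flow. Their values of $\cI$ at level $\lambda_\star$ are therefore asymptotically equal, and
\[
\Phi\sim\frac{(2^{1-\alpha}\lambda_\star)^2}{4\omega\lambda_\star}=\chi\lambda_\star .
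\]
This completes the proof of Theorem~\ref{t:main}. \qed

\section{Auxiliary Lemmas}\label{s:aux}

We use three standard results, in which $C$ is an absolute constant.
\begin{enumerate}
\item[(T1)] \emph{Hanson--Wright inequality} \cite{vershynin}. For a standard Gaussian vector $\xi$ and a fixed matrix $P$, with probability at least $1-2e^{-t}$,
\[
|\xi^\top P\xi-\operatorname{tr}P|\le C(\sqrt t\,\|P\|+t\|P\|_\op).
\]
Also $\operatorname{Var}(\xi^\top P\xi)\le2\|P\|^2$. We use the tail bound with $t=2\ell$.
\item[(T2)] \emph{Sample covariance} \cite{vershynin}. For $N\ge d$ independent centered Gaussian vectors in $\mathbb R^d$ with covariance $P$, the empirical second moment is within $C\|P\|_\op\sqrt{d/N}$ of $P$ in operator norm, with probability at least $1-2e^{-d}$.
\item[(T3)] \emph{Relative VC inequality} \cite[Theorem 5.1]{bbl}. For a class of sets of VC dimension $d\ge1$, with probability at least $1-1/N$, every set of probability $\pi$ in the class has empirical frequency at least $\pi-C\sqrt{\pi d\log(N)/N}$.
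\end{enumerate}

\begin{lemma}[Spectral sums]\label{l:sums}
Define
\[
S(u):=\sum_{i\le M}\kappa_i^2(1-e^{-u\mu_i^2}),\qquad Q(u):=\sum_{i\le M}\kappa_i^2\frac{u\mu_i^2}{1+u\mu_i^2}.
\]
There are constants $c_S,c_Q>0$ such that, whenever $u\asymp\ell^{1/\alpha}$,
\[
S(u)\sim c_Su^\alpha,\qquad uS'(u)\sim\alpha S(u),\qquad Q(u)\sim c_Qu^\alpha,\qquad uQ'(u)\sim\alpha Q(u).
\]
\end{lemma}

\begin{proof}
Each of the four quantities has the form $\sum_{i\le M}\kappa_i^2\varphi(u\mu_i^2)$, with $\varphi$ continuous and $0\le\varphi(t)\le\min\{t,1\}$. Substitute $i=vu^{1/(2b)}$. Assumption~\ref{a:train} gives $Mu^{-1/(2b)}\to\infty$. By dominated convergence, the sum is asymptotic to
\[
u^\alpha c_\kappa^2\int_0^\infty v^{-2\delta}\varphi(c_\mu^2v^{-2b})\,dv=c'u^\alpha\int_0^\infty t^{-\alpha-1}\varphi(t)\,dt,
\]
where $c'$ does not depend on $\varphi$. Integration by parts shows that replacing $\varphi(t)$ by $t\varphi'(t)$ multiplies the last integral by $\alpha$.
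\end{proof}

\begin{lemma}[Interpolation]\label{l:interp}
If $Y$ is diagonal and $|Y_{ii}|\lesssim\kappa_i$, then $|\langle Z_A,Y\rangle|\lesssim\sigma(A)^{1-\alpha}\|A\|^\alpha$ for every $A$.
\end{lemma}

\begin{proof}
We may assume $A\ne0$. For real $k\ge1$, the Cauchy--Schwarz inequality bounds the left side by a constant times
\[
\sigma(A)\Big(\sum_{i\le k}\kappa_i^2\Big)^{1/2}+\|A\|\Big(\sum_{i>k}\kappa_i^2\mu_i^2\Big)^{1/2}\lesssim k^{b\alpha}\big(\sigma(A)+k^{-b}\|A\|\big).
\]
Take $k^b=\|\Sigma\|_\op\|A\|/\sigma(A)$, which is at least one.
\end{proof}

\begin{lemma}[Gaussian anchors]\label{l:gauss}
Write $Z,m,\sigma,\sigma_\flat$ for the quantities attached to $A\neq0$, and put $Z':=Z(I-K^2)^{1/2}$. The following hold uniformly in $A$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, both $\xi^\top ZK\xi$ and $\xi^\top Z\eta$ are at most $m+\ell^{1/4}\sigma$.
\item[(b)] With probability $1-o(1)$, $\|Z^\top\xi\|\ge\sigma_\flat-\ell^{-1/8}\sigma$.
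\item[(c)] For each $\eps\in(0,1)$ there is $c_\eps>0$ such that $\Prob(\|Z'^\top\xi\|\ge(1-\eps)\sigma)\ge c_\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both variables have mean $m$ and variance at most $2\|ZK\|^2+\|Z'\|^2\le2\sigma^2$. Apply Chebyshev's inequality.

(b) Let $Y$ attain the maximum in $\sigma_\flat$. The variable $\xi^\top ZY^\top\xi$ has mean $\sigma_\flat$ and variance at most $2\sigma^2\ell^{-1/2}$. The variable $\|Y^\top\xi\|^2$ has mean at most $1$ and variance at most $2\ell^{-1/2}$. Apply Chebyshev's inequality and $\xi^\top ZY^\top\xi\le\|Z^\top\xi\|\,\|Y^\top\xi\|$.

(c) Let $\theta>0$ be a small constant depending on $\eps$. First suppose $\|Z\|_\op\ge\theta\sigma$. Since $\sup_i\kappa_i<1$, we have $\|Z'\|_\op\gtrsim\theta\sigma$. The component of $\xi$ along the top left singular vector of $Z'$ then makes $\|Z'^\top\xi\|\ge\sigma$ with probability bounded below in terms of $\theta$.

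Now suppose $\|Z\|_\op<\theta\sigma$. With $k=\lceil1/\theta\rceil$, we have $\|ZK\|^2\le(k\theta^2+\sup_{i>k}\kappa_i^2)\sigma^2$. For small $\theta$, the variable $\|Z'^\top\xi\|^2$ therefore has mean $\sigma^2-\|ZK\|^2\ge(1-\eps/2)\sigma^2$ and variance at most $2\theta^2\sigma^4$. By Chebyshev's inequality it exceeds $(1-\eps)\sigma^2$ with probability at least $\frac12$.
\end{proof}

\end{document}
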